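\documentclass[conference, 10pt, twocolumn]{ieeeconf}

\IEEEoverridecommandlockouts
\usepackage{amsfonts,amssymb,amsmath}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\sgn}{sgn}

\begin{document}
\title{A Short Proof of the Convergence Time Bound for Quantized Metropolis Consensus Over Time-Varying Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit quantized consensus with Metropolis rates on a sequence of connected undirected $n$-node graphs that is fixed in advance. For initial values in a fixed integer range $[l,L]$, Ba\c{s}ar, Etesami and Olshevsky bounded the expected convergence time by $O(n^2\log^2 n)$. We give a short, self-contained proof of the stronger bound $16(L-l)n^2\ln n$. It applies one quadratic Lyapunov function to the probabilities that two given nodes hold the two extreme values, and it needs no hitting times, meeting times or couplings. We also show that $n^2\log n$ is the exact worst-case order for every fixed range with $L-l\ge 2$.
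\end{abstract}

\section{Introduction}
Averaging over a network is a basic step in many distributed tasks, from sensor fusion to load balancing. When the agents can store only integers, the exact average is generally out of reach, and one asks instead that their values come within one unit of each other while the sum is preserved. This is the quantized consensus problem. We are interested in the time needed to solve it when the links of the network keep changing.

The problem was posed by Kashyap, Ba\c{s}ar and Srikant \cite{KBS}, who bounded the convergence time on complete graphs and paths. Polynomial bounds for general fixed and switching graphs followed in \cite{ZM}, and bounds in terms of the number of edges and the diameter in \cite{EB}. For fixed graphs and a fixed range of values, \cite{SCHK} obtained an expected time of $O(n^2\log n)$ when each node initiates updates at unit rate. Ba\c{s}ar, Etesami and Olshevsky \cite{BEO} then proved a bound of $O(n^2\log^2 n)$ for connected time-varying graphs whose edges are activated at Metropolis rates.

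The proof in \cite{BEO}, which is the only one we know of, passes through several random walk results. It starts from the hitting time bound of \cite{NOSY}. A hidden vertex and a maximum principle turn this into a meeting time bound for an auxiliary ``virtual'' pair of walkers, and that in turn gives an eigenvalue bound. An integral recursion carries the eigenvalue bound back to meeting times, now on changing graphs, and a coupling transfers the result to the true walkers. More recently, Shimizu and Shiraga \cite{SS} obtained an $O(n^2)$ meeting time bound for lazy Metropolis walks on connected dynamic graphs, using mixing estimates and a meeting time lemma. Their walks are independent and move in discrete time, so applying that result here would still require a comparison with the dependent, continuous-time walkers of the protocol.

In this paper, we work with the node values directly. Let $p_{ij}$ be the probability that node $i$ holds the initial maximum and node $j$ holds the initial minimum. These probabilities obey a linear differential inequality, and $p_{jj}=0$ because no node can hold both values. Every column of the matrix $(p_{ij})$ therefore has a zero entry, and the Cauchy--Schwarz inequality along a path to that entry shows that $\sum_{i,j}p_{ij}^2$ decays at rate at least $1/(2n^2)$. In the model of \cite{BEO}, with initial values in $[l,L]$, this bounds the expected convergence time by $16(L-l)n^2\ln n$. The only facts about Markov chains used are the Markov property and the forward equation. A separate argument shows that for a fixed range with $L-l\ge2$ the order in $n$ cannot be improved.

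The ingredients have precedents. From \cite{BEO} we keep the plan of reducing the gap between the maximum and the minimum one unit at a time, and the idea of a Euclidean contraction on pairs of nodes. A quadratic Lyapunov function for the law of two walkers already appears in \cite{ZM}. Draief and Vojnovi\'c \cite{DV}, followed by \cite{RSSV}, analyzed binary consensus on fixed graphs through differential equations for single-node probabilities, and our last step, a union bound followed by Cauchy--Schwarz, is the same as theirs. Their equations involve the random positions of the opposite opinion. Passing to pairs gives a closed system of inequalities, in analogy with the closed equations for the correlation functions of symmetric exclusion \cite[Ch.~VIII]{Liggett}. Our contribution is to estimate this system directly, one column at a time, which replaces all the random walk steps above.

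The rest of the paper proceeds as follows. Section~\ref{sec:formulation} describes the model. Section~\ref{sec:static} proves an inequality for a single graph, and Section~\ref{sec:dynamic} uses it to prove the main theorem. Section~\ref{sec:lower} gives the lower bound, which the main proof does not need. Section~\ref{sec:conclusion} closes with two questions.

\textbf{Notation}:
The node set is $V=\{1,\ldots,n\}$ with $n\ge2$. In an undirected graph without self-loops, $N(i)$ denotes the neighborhood of $i$ and $d(i)$ its size. Node indices in sums run over $V$ unless restricted. A dot denotes a time derivative, and $\sgn(0)=0$.

\section{Problem Formulation}\label{sec:formulation}
The \textit{Metropolis rates} of a connected undirected graph $(V,\mathcal{E})$ are the symmetric weights
\[
\lambda_{ij}=\begin{cases}1/\max\{d(i),d(j)\}, & \mbox{if } \{i,j\}\in\mathcal{E},\\ 0, & \mbox{otherwise.}\end{cases}
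\]
As in \cite{BEO}, we are given connected undirected graphs $\mathcal{G}(t)=(V,\mathcal{E}(t))$, $t\ge0$, with $\mathcal{G}(t)=\mathcal{G}(\lfloor t\rfloor)$. The sequence is arbitrary, but it is fixed in advance and does not react to the values of the nodes. We write $\lambda_{ij}(t)$ for the rates of $\mathcal{G}(t)$. The self-loops added in \cite{BEO} affect neither the degrees nor the values, so we leave them out.

\subsection{Quantized Metropolis dynamics}
The state is a vector $x(t)\in\mathbb{Z}^n$, taken to be right-continuous, whose initial entries lie in $[l,L]$. The edges carry independent Poisson clocks, that of $\{i,j\}$ having rate $\lambda_{ij}(t)$. When this clock rings, the two endpoints simultaneously take one step toward each other:
\begin{equation}\label{eq:rule}
\begin{aligned}
x_i&\leftarrow x_i+\sgn(x_j-x_i),\\
x_j&\leftarrow x_j+\sgn(x_i-x_j).
\end{aligned}
\end{equation}
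An update preserves the average $\bar{x}$ of the values, and it cannot raise the maximum or lower the minimum. Hence the \textit{spread}
\[
R(t)=\max_i x_i(t)-\min_i x_i(t)
\]
is nonincreasing. The \textit{consensus set} consists of the vectors with average $\bar{x}$ and all entries in $\{\lfloor\bar{x}\rfloor,\lfloor\bar{x}\rfloor+1\}$. The state belongs to it exactly when its spread is at most $1$, so the convergence time is
\[
T=\inf\{t\ge0: R(t)\le1\}.
\]

\section{An Inequality over Static Networks}\label{sec:static}
Consider a single connected graph on $V$ with its Metropolis rates. For $f\in\mathbb{R}^n$, let
\[
Q(f)=\sum_{\{i,k\}\in\mathcal{E}}\lambda_{ik}(f_i-f_k)^2.
\]
For any $U\subseteq V$, pairing the terms $(i,k)$ and $(k,i)$ gives
\begin{equation}\label{eq:parts}
\sum_{i,k\in U}\lambda_{ik}f_i(f_k-f_i)=-\frac12\sum_{i,k\in U}\lambda_{ik}(f_i-f_k)^2.
\end{equation}
This quantity is never positive, and it equals $-Q(f)$ when $U=V$.

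The next lemma combines the standard path method \cite{DS} with the well-known count of degrees along a shortest path, which is used for hitting times in \cite{NOSY,SCHK}.

\begin{lemma}\label{lem:path}
If $f_j=0$ for some $j\in V$, then
\[
\sum_i f_i^2\le 4n^2\,Q(f).
\]
\end{lemma}
\begin{proof}
Fix $i\neq j$ and a shortest path $\gamma$ from $i$ to $j$. Any two neighbors of a node $w$ are within distance $2$, so the neighbors of $w$ on $\gamma$ lie among at most three consecutive nodes of $\gamma$. Thus $w\in N(u)\cup N(v)$ for at most four edges $\{u,v\}$ of $\gamma$, and
\[
\sum_{\{u,v\}\in\gamma}\frac{1}{\lambda_{uv}}\le\sum_{\{u,v\}\in\gamma}|N(u)\cup N(v)|\le4n.
\]
By Cauchy--Schwarz,
\[
f_i^2\le\Big(\sum_{\{u,v\}\in\gamma}|f_u-f_v|\Big)^2\le4n\,Q(f).
\]
Summing over $i$ proves the lemma.
\end{proof}

\section{Convergence Time over Dynamic Networks}\label{sec:dynamic}
We now return to the sequence $\mathcal{G}(t)$ and write $Q_t$ for the quadratic form of $\mathcal{G}(t)$.

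\subsection{Evolution of the Extreme Values}
\begin{definition}\label{def:p}
Fix a time $s\ge0$ and condition on a state $x(s)$ whose minimum $a$ and maximum $b$ satisfy $b-a\ge2$. For $t\ge s$ and $i,j\in V$, the \textit{pair probabilities} are
\[
p_{ij}(t)=\mathbb{P}\big(x_i(t)=b,\ x_j(t)=a \,\big|\, x(s)\big).
\]
In particular, $p_{jj}(t)=0$ for all $j$.
\end{definition}

The process has finitely many states and its rates are constant between integer times. Each $p_{ij}$ is therefore continuous, and it is differentiable at noninteger $t>s$. We suppress the argument $t$ below.

\begin{lemma}\label{lem:ode}
For $i\ne j$ and noninteger $t>s$,
\begin{equation}\label{eq:ode}
\dot p_{ij}\le\sum_{k}\lambda_{ik}(p_{kj}-p_{ij})+\sum_{k\ne i}\lambda_{jk}(p_{ik}-p_{ij}).
\end{equation}
\end{lemma}
\begin{proof}
Let $q_e$ be the probability, given $x(s)$, that applying \eqref{eq:rule} to $x(t)$ along the edge $e$ yields a vector with $b$ at $i$ and $a$ at $j$. The forward equation reads
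\[
\dot p_{ij}=\sum_{e\in\mathcal{E}(t)}\lambda_e\,(q_e-p_{ij}).
\]
All values stay in $[a,b]$. If the partner of an updating node is below $b$, then by \eqref{eq:rule} that node ends up below $b$. So \textit{an updating node can end up with $b$ only if its partner held $b$}, and the same is true of $a$. There are four cases.
\begin{itemize}
\item If $e$ contains neither $i$ nor $j$, then $q_e=p_{ij}$.
\item If $e=\{i,k\}$ with $k\ne j$, then $q_e\le p_{kj}$.
\item If $e=\{j,k\}$ with $k\ne i$, then $q_e\le p_{ik}$.
\item If $e=\{i,j\}$, then $(x_i,x_j)$ would have to be $(a,b)$ before the update. But this pair becomes $(a+1,b-1)\ne(b,a)$, since $b-a\ge2$. Hence $q_e=0=p_{jj}$, which gives the term $k=j$ in the first sum of \eqref{eq:ode}.
\end{itemize}
Substituting into the forward equation yields \eqref{eq:ode}.
\end{proof}

\subsection{Convergence Rate over Time-Varying Networks}
The two lemmas give the main result.

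\begin{theorem}\label{thm:main}
Let $\mathcal{G}(t)=\mathcal{G}(\lfloor t\rfloor)$ be any sequence of connected undirected graphs on $n\ge2$ nodes, fixed in advance. For all integer initial values in $[l,L]$, the quantized Metropolis dynamics reaches the consensus set in expected time
\[
\mathbb{E}[T]\le16\,(L-l)\,n^2\ln n.
\]
\end{theorem}
\begin{proof}
In the setting of Definition~\ref{def:p}, consider the Lyapunov function
\[
W(t)=\sum_{i,j}p_{ij}(t)^2.
\]
Multiply \eqref{eq:ode} by $p_{ij}\ge0$ and sum over $i\ne j$. Terms with $i=j$ may be included, since they carry the factor $p_{jj}=0$. We get
\begin{align*}
\tfrac12\dot W\le{}&\sum_j\ \sum_{i,k}\lambda_{ik}\,p_{ij}(p_{kj}-p_{ij})\\
&+\sum_i\ \sum_{j,k\in V\setminus\{i\}}\lambda_{jk}\,p_{ij}(p_{ik}-p_{ij}).
\end{align*}
By \eqref{eq:parts}, the inner sum in the second line is at most $0$, and the inner sum in the first line equals $-Q_t(p_{\cdot j})$, where $p_{\cdot j}=(p_{1j},\ldots,p_{nj})$. This vector vanishes at $j$, so Lemma~\ref{lem:path} gives
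\begin{equation}\label{eq:decay}
\dot W\le-2\sum_jQ_t(p_{\cdot j})\le-\frac{W}{2n^2}
\end{equation}
at every noninteger $t>s$.

The initial value $W(s)$ is the number of nodes holding $b$ times the number holding $a$, so $W(s)\le n^2/4$. Let $\tau=8n^2\ln n$. Since $W$ is continuous, \eqref{eq:decay} implies $W(s+\tau)\le n^{-4}W(s)\le1/(4n^2)$. The spread is unchanged only if both $a$ and $b$ are still present. By the union bound and Cauchy--Schwarz,
\begin{align*}
\mathbb{P}\big(R(s+\tau)=R(s)\,\big|\,x(s)\big)&\le\sum_{i,j}p_{ij}(s+\tau)\\
&\le n\sqrt{W(s+\tau)}\le\tfrac12.
\end{align*}

Thus, whenever $R(s)\ge2$, the spread falls by at least $1$ within time $\tau$ with probability at least $1/2$. Averaging over $x(s)$ gives
\[
\mathbb{P}(R(s)\ge2)\le2\,\mathbb{E}[R(s)-R(s+\tau)]
\]
for every $s\ge0$. Summed over $s=0,\tau,2\tau,\ldots$, the right side telescopes, and so
\[
\mathbb{E}[T]\le\tau\sum_{m=0}^{\infty}\mathbb{P}(R(m\tau)\ge2)\le2\tau R(0).
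\]
Since $R(0)\le L-l$, the theorem follows.
\end{proof}

\begin{remark}
The range $[l,L]$ is treated as a constant in \cite{BEO}, whose proof also pays once for each unit of spread. Theorem~\ref{thm:main} therefore contains both the time-varying bound \cite[Theorem~4.6]{BEO} and the static bound \cite[Theorem~3.11]{BEO}. In the former, one logarithm comes from a change of norm and another from a union bound over pairs. Here both losses multiply the same exponential, so together they cost a single logarithm.
\end{remark}

\section{A Lower Bound over Static Networks}\label{sec:lower}
The remaining logarithm is necessary, even for a graph that never changes. Simulations in \cite{DV} point to the order $n^2\log n$ for binary interval consensus on a path. We prove a lower bound of this order for the present dynamics by following the slowest Fourier mode, in the manner of Wilson \cite{Wilson}.

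\begin{proposition}\label{prop:lower}
Let $n\ge4$, let $\mathcal{G}(t)$ be the path $1,2,\ldots,n$ for all $t$, and let $x_i(0)=\sgn(n+1-2i)$. Then
\[
\mathbb{E}[T]\ge\frac{n^2}{\pi^2}\ln\Big(1+\frac{\sqrt n}{2}\Big).
\]
\end{proposition}
\begin{proof}
Every edge has rate $1/2$. An update that changes the state either swaps a $0$ with an adjacent $\pm1$, or replaces adjacent values $1$ and $-1$ by zeros. So in every reachable state the values $1$ and $-1$ are equally numerous, and each $1$ lies to the left of each $-1$. Moreover, $x(T)=0$.

Let $\phi_i=\cos(\pi(i-\frac12)/n)$ and $F(x)=\sum_i\phi_ix_i$. Since $\phi_1>\cdots>\phi_n$, we have $F\ge0$ in every reachable state. Also,
\[
F(x(0))=\sum_i|\phi_i|\ge\sum_i\phi_i^2=\frac n2.
\]
An update along $\{i,i+1\}$ changes $F$ by
\[
\Delta_i=-(\phi_i-\phi_{i+1})\sgn(x_i-x_{i+1}),
\]
and $|\Delta_i|\le\pi/n$. In a reachable state $x_i-x_{i+1}\in\{-1,0,1,2\}$, so $\sgn(x_i-x_{i+1})\le x_i-x_{i+1}$. Furthermore, $\phi_0=\phi_1$, $\phi_{n+1}=\phi_n$, and $2\phi_i-\phi_{i-1}-\phi_{i+1}=\mu\phi_i$ with $\mu=2-2\cos(\pi/n)\le\pi^2/n^2$. Summation by parts now gives
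\[
\sum_{i=1}^{n-1}\Delta_i\ge-\sum_{i=1}^{n-1}(\phi_i-\phi_{i+1})(x_i-x_{i+1})=-\mu F.
\]

Set $g=\ln(1+F/\sqrt n)$. An update along $\{i,i+1\}$ changes $g$ by $\ln(1+u_i)$, where $u_i=\Delta_i/(F+\sqrt n)$. We have $\sum_{i<n}u_i\ge-\mu$ and $|u_i|\le\pi n^{-3/2}\le1/2$. As $\ln(1+u)\ge u-u^2$ for $|u|\le1/2$, the drift of $g$ satisfies
\[
\frac12\sum_{i=1}^{n-1}\ln(1+u_i)\ge-\frac12\Big(\mu+\frac{\pi^2}{n^2}\Big)\ge-\frac{\pi^2}{n^2}.
\]
Hence $g(x(t))+\pi^2t/n^2$ is a submartingale. Optional stopping applies at $T$, because $g$ is bounded and $\mathbb{E}[T]<\infty$ by Theorem~\ref{thm:main}. Since $g(x(T))=0$, it gives $\pi^2\,\mathbb{E}[T]/n^2\ge g(x(0))\ge\ln(1+\sqrt n/2)$.
\end{proof}

The rule \eqref{eq:rule} commutes with adding the same integer to all values, so this example fits into any integer range with $L-l\ge2$.

\section{Conclusion}\label{sec:conclusion}
A differential inequality for pair probabilities and a shortest path estimate suffice to bound the convergence time of quantized Metropolis consensus. For connected graph sequences fixed in advance, and for any fixed integer range with $L-l\ge2$, the worst-case expected convergence time is $\Theta(n^2\log n)$.

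We have not determined the best dependence on $L-l$ when the range grows with $n$. It would also be interesting to find an equally short argument for networks in which only the union of the graphs over each window of bounded length is connected.

\end{document}
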